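# Soft K-Means Has No Zero-Temperature Limit: Oscillating Outputs on Open Sets of Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft K-Means, the EM algorithm for a Gaussian mixture with equal weights and common variance $\sigma^2$, is commonly said to become Lloyd's algorithm as $\sigma\to0$. Felix Arredondo et al. (2026) proved this for whole trajectories, assuming that Lloyd's path has no ties and no empty clusters. The first assumption holds for almost every dataset. We show that without the second, the output of soft K-Means need not converge at all, so no convention for empty clusters restores the theorem. Convergence already fails on an open set of instances with six points on a line and three centroids. Discarding exceptional temperatures does not help. On an open set of datasets with $k=13$, the output is about as bad as Lloyd's for almost half of all small temperatures, and better by an arbitrary factor for almost half. With more centroids, and with high probability over the k-means++ initialization, no configuration approximates the output for more than an arbitrarily small fraction of the temperatures. In contrast, Entmax-1.5 reproduces Lloyd's algorithm at low temperature on almost every dataset.

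## 1 Introduction

Replacing the hard assignments of K-Means by Softmax responsibilities gives a smooth iteration with a temperature. Its use as a substitute for Lloyd's algorithm rests on the expectation that, once the temperature is small, its exact value no longer matters.

Felix Arredondo et al. (2026) confirm this expectation for the objective, for one update, for fixed points and for trajectories. Their Theorem 25 assumes that every Lloyd iterate has a positive margin and nonempty clusters. It concludes that the soft iterates stay exponentially close to Lloyd's at all times. Ties disappear under a perturbation of the data, but empty clusters do not. One would therefore hope to cover almost every dataset by giving Lloyd's algorithm the right rule for empty clusters. We prove that no such rule exists. Table 1 summarizes the situation.

**Main contributions.**

1. *No limit on the line.* On an open set of instances with $n=6$, $k=3$ and $d=1$, the output accumulates as $\sigma\to0$ both at the global optimum and at an arbitrarily worse fixed point (Theorem 3).
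2. *No limit for typical temperatures.* On an open set of datasets, initialized at observations, two outcomes whose distortions differ by an arbitrary factor each occur for a fraction $\frac12-\varepsilon$ of all small temperatures. Lloyd's algorithm stops after four steps on these datasets and meets no tie (Theorem 4).
3. *Random initialization.* With probability $1-\varepsilon$ under k-means++, any prediction of the output that ignores the temperature can be wrong for a fraction $1-\varepsilon$ of the temperatures (Corollary 5).
4. *Separation from Entmax.* For Entmax-1.5 the assumption of nonempty clusters can be dropped (Proposition 10).

| Hypothesis on Lloyd's path | Softmax output as $\sigma\to0$ | Entmax-1.5 output for small $\sigma$ |
|---|---|---|
| Positive margin, no empty cluster | Tends to Lloyd's (known) | Equals Lloyd's (known) |
| Positive margin only | May have no limit, even outside a set of temperatures of density zero (Theorem 4) | Equals Lloyd's (Proposition 10) |

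*Table 1: The zero-temperature limit of the output.*

**Organization of the Paper.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 analyzes nearly coincident centroids and gives the example on the line. Section 5 contains the main construction, Section 6 treats Entmax, and Section 7 concludes. Appendix A contains the proofs.

## 2 Related Work

**Small-variance limits.** The passage from EM to K-Means underlies small-variance asymptotics (Kulis and Jordan, 2012). MacKay (2003, Ch. 20) notes that means with no assigned points behave differently in the limit. Lemma 1(b) below is that one-step effect. Balanov et al. (2026) prove a one-step limit for a Hartigan-type variant of EM under uniqueness assumptions. The strongest statement about outputs that we know is the tracking theorem of Felix Arredondo et al. (2026).

**Coincident centroids.** The linear instability of coincident centroids is the splitting mechanism of Rose et al. (1990). Balanov and Bendory (2026) study slow escape from such configurations in population EM. Du et al. (2017) use contraction near one saddle to delay the escape of gradient descent from the next. We use the same effect to multiply waiting times.

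**Constructions for Lloyd's algorithm.** Arthur and Vassilvitskii (2006) and Vattani (2011) build instances in which clusters signal to each other, and adapt them to initialization at observations. The former also treat random initialization. Our switches follow that tradition. They obtain one-way control from symmetric couplings of different sizes, as is done for Hopfield networks (Orponen, 1996).

**Chaotic temperature dependence.** Gibbs measures can fail to converge at zero temperature (van Enter and Ruszel, 2007; Chazottes and Hochman, 2010), as can entropic transport plans (Gwozdz, 2026). Those examples concern equilibria on infinite spaces. Ours concern the output of an algorithm on a fixed finite dataset.

**Positioning.** The local estimates and the statement about Entmax are elementary. To our knowledge, the nonexistence of the limit, its stability under perturbation and its occurrence with positive density are new.

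## 3 Setting: Three Iterations and Their Outputs

Let $X=(x_1,\dots,x_n)$ be observations in $\mathbb R^d$ and $\mu=(\mu_1,\dots,\mu_k)$ centroids. Put $d_{ij}=\|x_i-\mu_j\|^2$, $J(\mu)=\sum_i\min_jd_{ij}$ and $\tau=2\sigma^2$. The *margin* of $\mu$ is the minimum over $i$ of the gap between the two smallest $d_{ij}$.

Each iteration replaces $\mu_j$ by $\sum_ir_{ij}x_i/\sum_ir_{ij}$, and leaves it in place if the denominator vanishes. The rows of $r$ sum to one, and:

- Lloyd's algorithm assigns each observation to its nearest centroid.
- Soft K-Means uses $r_{ij}\propto e^{-d_{ij}/\tau}$.
- Entmax-1.5 uses $r_{ij}=[(\lambda_i-d_{ij})/(2\tau)]_+^2$, with $\lambda_i$ normalizing the row.

We use two results of Felix Arredondo et al. (2026). For every $\sigma>0$ the soft iterates converge (their Theorem 13), and we call the limit $\mu_\infty(\sigma)$ the *output*. At a configuration of margin at least $4\sigma^2$, the Entmax responsibilities equal the hard ones (their Theorem 20).

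The *lower* and *upper density* of a set $\Sigma$ of values of $\sigma$ are the lower and upper limits of $|\Sigma\cap(0,s)|/s$ as $s\to0$.

At a configuration $\mu$, define the *score* and *weight* of $x_i$ at a point $y$ by
$$\psi_i(y)=\|x_i-y\|^2-\min_jd_{ij},\qquad w_i(y)=\frac{e^{-\|x_i-y\|^2/\tau}}{\sum_je^{-d_{ij}/\tau}}.$$
They satisfy
$$k^{-1}e^{-\psi_i(y)/\tau}\le w_i(y)\le e^{-\psi_i(y)/\tau}.\tag{1}$$
Let $\pi_i=w_i/\sum_lw_l$ and $\Phi(y)=\sum_i\pi_i(y)x_i$. A soft step sends every $\mu_j$ to $\Phi(\mu_j)$. The derivative of $\Phi$ is $2/\tau$ times the covariance under $\pi$:
$$D\Phi=\frac2\tau\sum_{i<l}\pi_i\pi_l\,(x_i-x_l)(x_i-x_l)^\top.\tag{2}$$

Unless stated otherwise, asymptotic notation refers to $\tau\to0$ with the instance fixed, uniformly in the iteration number. The symbol $\Theta(\cdot)$ denotes a positive scalar. The symbol $E_\tau$ denotes any quantity of norm $O(e^{-\eta/\tau})$ for some fixed $\eta>0$.

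## 4 Nearly Coincident Centroids: Six Points on a Line

A group of centroids *owns* a nonempty set $S$ of observations if, for a fixed $\eta>0$, two conditions hold. Observations in $S$ have score at least $\eta$ at every centroid outside the group. Observations outside $S$ have score at least $\eta$ at every centroid in the group. Write $\bar x_S$ and $C_S$ for the mean and covariance of $S$.

**Lemma 1 (One soft step).**

*(a) If a group of diameter $D\le\tau$ owns $S$, each member moves to $\bar x_S+O(D/\tau)+E_\tau$. The difference of two members is multiplied by a matrix $\frac2\tau\bigl(C_S+O(D/\tau)+E_\tau\bigr)$.*

*(b) If $\psi_l(\mu_j)\ge\psi_i(\mu_j)+\eta$ for all $l\ne i$, then $\mu_j$ moves to $x_i+O(e^{-\eta/\tau})$.*

*(c) Let $u\neq v$ be observations and $\mathbf e=(v-u)/\|v-u\|$. Suppose that at $\mu_j$ all other observations have score at least $\max(\psi_u,\psi_v)+1$, and put $\gamma=|\psi_u(\mu_j)-\psi_v(\mu_j)|$. Then any difference $\mu_l-\mu_j$ of norm at most $\tau$ is multiplied by*
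$$\Theta(\tau^{-1}e^{-\gamma/\tau})\,(\mathbf e\mathbf e^\top+E_\tau).$$
*If $\psi_u(\mu_j)\ge\psi_v(\mu_j)$, then $\mu_j$ moves to $v-\Theta(e^{-\gamma/\tau})(\mathbf e+E_\tau)$.*

By (b), the centroid of an empty cluster jumps to an observation. Another centroid may arrive there too. Thus two centroids can become exponentially close without any special relation among the data. The next lemma describes how they separate.

**Lemma 2 (Linear growth).** *Suppose that $C_S=\lambda\mathbf e\mathbf e^\top$, with $\lambda>0$ and $\|\mathbf e\|=1$. Put $\Lambda=2\lambda/\tau$ and fix $\delta>0$. Let a group own $S$ during $N\le\tau^{-3}$ consecutive steps, with diameter at most $\tau^{1+\delta}$ at the start of each. If the differences of its members initially make angles $o(1)$ with $\mathbb R\mathbf e$, then each difference $\Delta$ becomes $\Lambda^N\bigl(\Delta+o(\|\Delta\|)\bigr)$.*

The factor $\Lambda$ is large, so the separation can skip the scale $\tau$, at which assignments are partly soft. Whether it does so depends on the temperature.

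**Theorem 3 (No limit on the line).** *For every $C>1$ there is a nonempty open set of instances, each consisting of six observations and three initial centroids in $\mathbb R$, with the following property. As $\sigma\to0$, the output $\mu_\infty(\sigma)$ accumulates both at a global minimizer of $J$ and at a Lloyd fixed point of distortion greater than $C\min J$.*

The proof finds the optimum only at specially chosen temperatures. It leaves open that a limit might exist once a negligible set of temperatures is removed. The next section excludes this.

## 5 Oscillation at a Positive Fraction of the Temperatures

### 5.1 Fixed and Random Initializations

**Theorem 4 (Two outcomes of density almost one half).** *For every $\varepsilon\in(0,\frac12)$ there are $n$ and a nonempty open set $\mathcal U\subset(\mathbb R^{23})^n$ such that the following holds for every $X\in\mathcal U$, with $k=13$ and initial centroids $x_1,\dots,x_{13}$.*

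*(a) Lloyd's algorithm reaches a fixed point in four steps, and all its iterates have positive margin. Let $J_{\mathrm L}>0$ be its final distortion.*

*(b) Each of the sets*
$$\{\sigma:J(\mu_\infty(\sigma))\le\varepsilon J_{\mathrm L}\},\qquad\{\sigma:J(\mu_\infty(\sigma))\ge(1-\varepsilon)J_{\mathrm L}\}$$
*has lower density at least $\frac12-\varepsilon$.*

Recall that k-means++ selects a uniformly random observation first. It selects each later one with probability proportional to its squared distance from those already selected (Arthur and Vassilvitskii, 2007).

**Corollary 5 (No typical output under k-means++).** *For every $\varepsilon>0$ there are $n$, $k$ and a nonempty open set of datasets in $\mathbb R^{23}$, on each of which the following holds with probability at least $1-\varepsilon$ over the k-means++ initialization. For every configuration $\nu$, the set of $\sigma$ for which $\mu_\infty(\sigma)$ is within distance $1$ of a relabeling of $\nu$ has upper density at most $\varepsilon$.*

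The idea is as follows. Take two observations at squared distance $g$, and put
$$\Lambda=\frac g{2\tau},\qquad N=\frac g{\tau\log\Lambda}.\tag{3}$$
Centroids at distance $e^{-g/\tau}=\Lambda^{-N}$ that share both observations separate after about $\lfloor N\rfloor$ steps. A pair that instead rests on one of the observations for $t$ steps is compressed by about $e^{-gt/\tau}$, and then needs about $Nt$ steps to separate.

We build two such *stations*, $A$ and $B$, and let a pair rest in each while the other station runs through a separation. The two pairs then need about $N_A\lfloor N_B\rfloor$ and $N_B\lfloor N_A\rfloor$ steps. The leading terms agree for every dataset, so no perturbation breaks this tie. The fractional parts of $N_A$ and $N_B$ decide which pair separates first.

### 5.2 The Dataset

We describe one dataset $X^\star$ and perturb it afterwards. Write $\mathbb R^{23}$ as the space of triples $(y,h,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^{18}$, extended by orthonormal vectors $f_0,f_A,f_B$. The *line* is the $y$-axis. The integers $\Gamma,H,R,G,Z_B,Z_A$ are chosen in this order, each large in terms of the preceding ones.

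**Stations.** Let $o_A=-1000$ and $o_B=1000$. The line carries five observations: $0$, and $u_Y=o_Y-2$, $v_Y=o_Y+2$ for $Y\in\{A,B\}$. There are nine *line centroids*. One stays at $0$, and each station has four, called $a,b,b',c$.

**Switches.** A switch $z$ has a position $y_z$ on the line, a state $s_z\in\{0,1\}$ and a *reach* $\omega_z(s)$. It will obey the following rule.

> **(S)** Let $s$ be the vector of states in the previous step. Switch $z$ is on in the current step exactly when some line centroid is at squared distance less than $\omega_z(s)$ from $y_z$. When on, it acts on the line centroids as two observations at $y_z$. When off, it is not assigned to them.

There are twelve *ticks*, numbered $\ell=0,\dots,11$ and placed at $0$. There are also six *working switches*, with the following prescribed values $\phi_z(\ell)$. All unlisted values are $-1000$.

| Switch | Position | $\phi_z(\ell)$ |
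|---|---|---|
| $\mathsf L_A$ | $o_A-20$ | $1000$ for $\ell\ge1$ |
| $\mathsf R_A$ | $o_A+20$ | $1000$ for $\ell=0$ and $\ell\ge9$ |
| $\mathsf S_A$ | $o_A+5$ | $16$ for $\ell=3$, and $17$ for $\ell=4$ |
| $\mathsf L_B$ | $o_B-20$ | $1000$ for $\ell\ge5$ |
| $\mathsf R_B$ | $o_B+20$ | $1000$ for $\ell\le4$ and $\ell\ge9$ |
| $\mathsf S_B$ | $o_B+5$ | $16$ for $\ell=7$, and $17$ for $\ell=8$ |

Put $M_{0z}=0$ and $M_{\ell z}=\phi_z(\ell)-\phi_z(\ell-1)$. For working switches $z$ and ticks $\ell$, define
$$\omega_z(s)=\phi_z(0)+\sum_\ell M_{\ell z}s_\ell+s_z,$$
$$\omega_\ell(s)=K(s_{\ell-1}+s_{\ell+1})+\Gamma s_\ell+\sum_zM_{\ell z}s_z-\vartheta_\ell.$$
Here $K=20000$, $s_{-1}=1$ and $s_{12}=0$. The threshold $\vartheta_\ell$ is $K+\frac12$ for $\ell\in\{4,8\}$ and $K/2$ otherwise.

A step is in *stage* $\ell$ if the ticks that were on in the previous step are exactly $0,\dots,\ell$. In stage $\ell$, working switch $z$ has reach $\phi_z(\ell)+s_z$. Ticks never turn off, because $\Gamma$ is large. Since $\sum_z|M_{\ell z}|\le5017$, the stage advances by one in every step, with two exceptions. Tick $4$ waits until $\mathsf S_A$ was on in the previous step, and tick $8$ waits likewise for $\mathsf S_B$.

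**Geometry of the switches.** From now on $z$ ranges over all eighteen switches. The linear part of $\omega$ is a symmetric matrix $W$. Its block on the working switches is the identity, so $W$ is positive definite for large $\Gamma$. Choose a basis $(\xi_z)$ of $\mathbb R^{18}$ with Gram matrix $W$. For a point $p=(y,h,R\xi)$, put
$$\omega_p(s)=y^2+H^2-2Hh-\sum_z(1-s_z)\langle\xi,\xi_z\rangle.\tag{4}$$
Switch $z$ consists of the two observations $p_z^\pm=(y_z,\pm h_z,\pm R\xi_z)$. The height $h_z=H/2+O(1/H)$ is chosen so that $\omega_{p_z^+}=\omega_z$.

**Outliers and controllers.** Choose $\xi_*$ whose inner product with $\xi_z$ is $1016$ for tick $11$ and $0$ for the other switches. Let $p_Y^0=(o_Y+5,h_Y,R\xi_*)$, with $h_Y$ chosen so that (4) equals $-1000+1016s_{11}$. Add three *outliers*:
$$p_A=p_A^0+Z_Af_A-\tfrac12Z_Bf_B,\qquad p_B=p_B^0+Z_Bf_B,\qquad p_C=(0,3H,0)-p_A-p_B.$$
Add $2R^2-3$ upper *anchors* at $(0,H,0)$ and $2R^2$ lower anchors at $(0,-H,0)$.

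Two centroids $q^\pm$, the *controllers*, hold the switches that are off. Let $q^+(s)$ be the mean of the upper anchors, the outliers and the points $p_z^+$ with $s_z=0$. Let $q^-(s)$ be the mean of the lower anchors and the points $p_z^-$ with $s_z=0$. These means are mirror images under $(y,h,\xi)\mapsto(y,-h,-\xi)$.

**Initialization.** Let $\nu_1,\dots,\nu_{11}$ be the following positions:

- the point $0$;
- the positions $(a,b,b',c)=o_Y+(-2,2,10,20)$ in each station;
- the means $q^\pm(s)$ for the state in which only $\mathsf R_A$ and $\mathsf R_B$ are on.

Add the *auxiliary* observations $\nu_j\pm10Gf_0$, $15Gf_0$, $-31Gf_0$, and two copies of $-12Gf_0$. The line centroids and controllers start at the observations $\nu_j+10Gf_0$. Two *collectors* start at $15Gf_0$ and $-31Gf_0$. These thirteen observations are listed first.

**Lemma 6 (The geometry implements the switches).**

*(a) Let the controllers be at $q^\pm(s)$ and the line centroids in $[-1100,1100]$. Among these eleven centroids, the following holds up to errors $O(1/R)$ in squared distances.*

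- *Observations on the line go to line centroids.*
- *The anchors and $p_C$ go to their controllers, and have score above $1000$ on the line.*
- *The switches obey (S). A switch that is on has the same scores on the line as an observation at $y_z$. A switch that is off goes to the controllers and has score $(y-y_z)^2-\omega_z(s)$ at $y$.*
- *For $Y\in\{A,B\}$, the outlier $p_Y$ is assigned like the upper point of a switch at $o_Y+5$. Its reach is $16$ in stage $11$ and $-1000$ earlier.*

*(b) The first Lloyd step moves the line centroids to their positions $\nu_j$ and brings the switches to stage $0$. Afterwards, at the configurations in (a), the collectors receive exactly the auxiliary observations.*

### 5.3 The Race

For $X$ near $X^\star$, let $g_Y=\|u_Y-v_Y\|^2\approx16$. Define $\Lambda_Y$ and $N_Y$ by (3), and let $\theta_Y$ be the fractional part of $N_Y$. Call $\sigma$ *$\delta$-regular* if
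$$\theta_A,\theta_B\in[\delta,1-\delta]\qquad\text{and}\qquad|\theta_A-\theta_B|\ge\delta.$$

**Lemma 7 (The fractional parts decide the race).** *Fix $\delta>0$. For $X$ close enough to $X^\star$ and all sufficiently small $\delta$-regular $\sigma$, the soft trajectory follows Table 2 after its first step. In row 10, the distance $\|b'-b\|$ first exceeds $\tau^{3/2}$ in the station with the smaller $\theta_Y$. At that time it is still $E_\tau$ in the other station.*

| Row | $(a,b,b',c)$ | Steps in $A$ | Steps in $B$ | $\gamma$ |
|---|---|---|---|---|
| 1 | $(-2,2,10,20)$ | $1$ | $1$ | $\approx16$ |
| 2 | $(-2,2,2,20)$, $\mathsf R$ on | $0$ | $\lfloor N_A\rfloor+5$ | $g$ |
| 3 | $(-2,2,2,20)$, $\mathsf L$ on | $1$ | $1$ | $g$ |
| 4 | $(-14,2,2,2)$ | $1$ | $1$ | $0$ |
| 5 | $(-20,0,0,0)$ | $\lfloor N_A\rfloor$ | $\lfloor N_B\rfloor$ | $0$ |
| 6 | $(-20,-2,-2,2)$ | $1$ | $1$ | $g$ |
| 7 | $(-20,-2,-2,4)$ | $3$ | $3$ | $\approx12$ |
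| 8 | $(-20,-2,-2,2)$ | $\lfloor N_B\rfloor+5$ | $0$ | $g$ |
| 9 | $(-20,-2,-2,14)$ | $1$ | $1$ | $0$ |
| 10 | $(-20,0,0,20)$ | until a pair separates | until a pair separates | $0$ |

*Table 2: Limiting positions at the start of a step, relative to $o_Y$. For perturbed data, each position is replaced by the mean of the corresponding observations. The last column is the limiting value of $\gamma=|\psi_u(b)-\psi_v(b)|$.*

**Lemma 8 (The winner determines the output).** *In the setting of Lemma 7:*

*(a) If $\theta_A<\theta_B$, the output has a centroid within distance $1$ of $p_A$, and its distortion is bounded independently of $Z_A$.*

*(b) If $\theta_B<\theta_A$, every centroid of the output is at distance at least $Z_A-1$ from both $p_A$ and $p_C$.*

**Lemma 9 (Equidistribution).** *Let $g_1,\dots,g_r>0$ be distinct, and define $N_1,\dots,N_r$ by (3). If $\sigma$ is uniform on $(0,s)$, their fractional parts converge jointly in law to the uniform distribution on $[0,1]^r$ as $s\to0$.*

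## 6 Exact Recovery with Entmax-1.5

Entmax gives an empty cluster exactly zero mass, so the jump of Lemma 1(b) does not occur.

**Proposition 10 (Entmax tolerates empty clusters).** *If all Lloyd iterates have positive margin, then Entmax-1.5 has the same iterates for all sufficiently small $\sigma$. For initial centroids $x_1,\dots,x_k$, this hypothesis holds for Lebesgue-almost every dataset.*

In particular, Entmax reproduces Lloyd's algorithm on every dataset of Theorem 4.

## 7 Conclusions

The zero-temperature limit of soft K-Means exists for the objective and along nondegenerate Lloyd paths. It does not exist for the output on almost every dataset, even after discarding a set of temperatures of density zero. The difference between Softmax and Entmax is therefore qualitative as well as a difference in rates.

Our examples are worst-case constructions in exact arithmetic. Their neighborhoods are small, and rounding or a stopping tolerance would end the iteration on one of their plateaus. We do not know whether oscillation with positive density occurs on an open set in one dimension.

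## Appendix A: Proofs

### A.1 Proofs for Section 4

**Proof of Lemma 1.** (a) Let the group have $m$ members. On its convex hull, $w_i=1/m+O(D/\tau)+E_\tau$ for $x_i\in S$, and $w_i=E_\tau$ otherwise. Hence $\pi$ is uniform on $S$ up to these errors. This gives the new positions. Integrating (2) along segments gives the differences.

(b) This is immediate from (1).

(c) On the segment from $\mu_j$ to $\mu_l$, scores vary by $O(\tau)$. By (1), the larger of $\pi_u,\pi_v$ is $\Theta(1)$, the smaller is $\Theta(e^{-\gamma/\tau})$, and every other $\pi_i$ is $E_\tau\min(\pi_u,\pi_v)$. Each term of the sum in (2), except that of $\{u,v\}$, is therefore $E_\tau\pi_u\pi_v$. Integration proves the first claim. The second follows from $\Phi-v=\sum_i\pi_i(x_i-v)$. ∎

**Proof of Lemma 2.** Let $D_t$ be the diameter at step $t$. By Lemma 1(a), that step multiplies a difference by $\Lambda(\mathbf e\mathbf e^\top+V_t)$, where $\|V_t\|=O(D_t/\tau)+E_\tau$. Inductively the angles remain $o(1)$ and every difference at least doubles. Thus $\sum_tD_t\le2\tau^{1+\delta}$ and $\sum_t\|V_t\|=o(1)$. The product of the matrices $\mathbf e\mathbf e^\top+V_t$ differs from $\mathbf e\mathbf e^\top$ by at most $\prod_t(1+\|V_t\|)-1=o(1)$. ∎

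**Proof of Theorem 3.** Let $Z\ge20$. Take the observations
$$x_1=-3-3Z,\qquad x_2=-3-Z,\qquad S=\{-4,\,-0.01,\,1,\,3.01\},$$
and the initial centroids $(0,10,11)$. Note that $\bar x_S=0$. All numerical comparisons below are strict, so the argument applies to nearby instances, with $x$ replaced by $x-\bar x_S$ in (5).

The first step moves $\mu_1$ to $-1-2Z/3+E_\tau$. By Lemma 1(b), both $\mu_2$ and $\mu_3$ move to $3.01+E_\tau$. Their difference $D(\tau)=\mu_3-\mu_2$ is continuous in $\tau$ and exponentially small. By (1) and (2), it is at least $e^{-O(1/\tau)}$. From then on, while their distance is at most $\tau^{5/4}$, the pair owns $S$ and $\mu_1$ owns $\{x_1,x_2\}$. Each such step leads to $(-3-2Z,0,0)+o(1)$.

Let $\alpha(\tau)$ be either $\tau^{1/2}$ or $\frac\tau2\log2$, and let $\Lambda=2C_S/\tau$. The function
$$N(\tau)=\frac{\log(\alpha(\tau)/D(\tau))}{\log\Lambda}$$
is continuous for small $\tau$, tends to infinity, and is $O(1/\tau)$. It is therefore an integer along a sequence $\tau\to0$. Along that sequence, Lemma 2 shows that after $N$ further steps the distance is $(1+o(1))\alpha$. The lemma applies inductively because the earlier distances are $O(\tau^{3/2})$. In the next step, the responsibility of $\mu_3$ for $x\in S$ is
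$$\frac1{1+\exp\bigl(-2\alpha\,(x+o(1))/\tau\bigr)}+E_\tau,\tag{5}$$
and $\mu_2$ receives the rest up to $E_\tau$.

*Case $\alpha=\tau^{1/2}$.* The split is asymptotically hard, and the configuration tends to $(-3-2Z,\,-2.005,\,2.005)$. This is a Lloyd fixed point with positive margin, nonempty clusters and distortion above $2Z^2$. By Lemma 1(a), all later iterates stay within $E_\tau$ of it.

*Case $\alpha=\frac\tau2\log2$.* The responsibilities tend to $r(x)=1/(1+2^{-x})$, with $\sum_Sr(x)\approx2.1133$ and $\sum_Sxr(x)\approx3.1040$. The configuration tends to approximately $(-3-2Z,\,-1.645,\,1.469)$. The midpoint of the last two centroids is below $-0.08$, so the observation $-0.01$ goes to $\mu_3$. Lloyd's algorithm continues through
$$(-3-2Z,\,-4,\,\tfrac43),\qquad\bigl(x_1,\,-\tfrac{Z+7}2,\,\tfrac43\bigr),\qquad(x_1,\,x_2,\,0),$$
with positive margins and nonempty clusters. The soft iterates follow by Lemma 1(a).

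The last configuration has distortion below $27$. Any other partition into at most three clusters joins two observations at distance at least $Z-1$, at a cost of at least $(Z-1)^2/2>27$. The configuration is therefore optimal. Choose $Z$ with $2Z^2>27C$. ∎

### A.2 Proofs for Section 5

**Proof of Lemma 6.** (a) The outliers have mean $(0,H,0)$, so
$$q^+(s)=\Bigl(0,\ H,\ \frac1{2R}\sum_z(1-s_z)\xi_z\Bigr)+O(R^{-2}).$$
For $p=(y,h,R\xi)$ and a point $y'$ of the line, expanding the squares gives
$$\|p-y'\|^2-\|p-q^+(s)\|^2=(y-y')^2-\omega_p(s)+O(1/R).$$
Components of $p$ along $f_A$ and $f_B$ cancel in this difference.

For the upper switch points, the upper anchors and the outliers, the squared distance to $q^-$ exceeds that to $q^+$ by $4Hh+O(1)\ge H^2$. So only $q^+$ competes with the line centroids. The value of (4) is at least $H^2$ on the line, $-H^2$ at the upper anchors, and $-3H^2+O(1)$ at $p_C$. At the other upper points it is the prescribed reach. The lower points are handled by symmetry. Finally, the midpoint of $p_z^\pm$ is $y_z$, and their components off the line add the same constant to their squared distances from all points of the line.

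(b) For large $G$, the first step assigns the non-auxiliary observations as $\nu$ does. Tick $0$ turns on, and $\mathsf R_A,\mathsf R_B$ are on. Centroid $j\le11$ also receives $\nu_j\pm10Gf_0$, whose midpoint is $\nu_j$. The line centroids therefore move to $\nu_j$. The controllers move to within $O(R^{-3})$ of $q^\pm(s)$ for the new state $s$, and this error is absorbed in (a).

The collectors move to $15Gf_0$ and $-\frac{55}3Gf_0$. Each is within $9G$ of the points $\nu_j\pm10Gf_0$ on its side, while the other centroids are at distance at least $10G$. The collectors thus take all auxiliary observations. They move to $f_0$-coordinates $\frac{125}{12}G$ and $-\frac{165}{14}G$, where they keep these observations and receive no others. The choice of $G$ does not depend on $Z_A$ or $Z_B$, since those components cancel in every comparison. ∎

**Proof of Lemma 7.** We follow the table inductively. At $X^\star$ every assignment below is strict, except between centroids listed at the same position. There are finitely many such comparisons, so they persist near $X^\star$. Lemma 1(a) then gives each listed move, including the initialization step, apart from the jumps and splits treated explicitly. Errors do not accumulate, because each step returns a centroid to within $o(1)$ of the mean of its assigned observations.

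We drop the station index where possible and put $\mathbf e=(v-u)/\sqrt g$. Lemma 1(c) applies at $b$ in every row. Indeed, up to arbitrarily small errors:

- When $b=\pm2$, the scores of $u,v$ are at most $16$. All others are at least $40$, the smallest being $7^2-3^2$ for $\mathsf S$ in row 6.
- When $b=0$, the scores of $u,v$ are $0$. All others are at least $25-16=9$.

*Rows 1–3.* In row 1, $b'$ has an empty cluster. Its smallest scores are $64$ for $v$, $100$ for $\mathsf R$ and $144$ for $u$. It therefore moves to $v+O(e^{-35/\tau})$. Lemma 1(c), applied at $b$, gives
$$b'-b=\Theta(e^{-\gamma_1/\tau})(\mathbf e+E_\tau),$$
where the constant $\gamma_1$ tends to $16$ as $X\to X^\star$. In rows 2 and 3 we have $a=u+E_\tau$ and $b,b'=v+E_\tau$. Hence $\gamma=g+E_\tau$, and the pair contracts.

Row 3 occurs when $\mathsf L$ turns on and $\mathsf R$ turns off, in stage $1$ for $A$ and stage $5$ for $B$. Then $a$ moves to $(-2-40)/3=-14$, and $c$ has an empty cluster. Its smallest scores are $324$ for $v$ and $484$ for $u$, so it moves to $v+O(e^{-159/\tau})$. By Lemma 1(c), after this step
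$$c-b=\Theta(\Lambda^{-N})(\mathbf e+E_\tau),\qquad\|b'-b\|=E_\tau\|c-b\|.$$

*Rows 4–5.* The group $\{b,b',c\}$ owns $\{u,v\}$, whose covariance is $\frac g4\mathbf e\mathbf e^\top$. In row 5 the stage is $3$ for $A$ and $7$ for $B$. It does not advance, since $\mathsf S$ has reach $16$ and is at squared distance $25$ from the group.

Lemma 2 applies for $\lfloor N\rfloor$ steps, because the diameter before each is $O(\Lambda^{-1-\theta})=O(\tau^{1+\delta})$. After them, all three centroids are within $o(1)$ of the midpoint, and
$$c-b=\Theta(\tau^\theta)(\mathbf e+o(1)),\qquad b'-b=E_\tau.$$
Now $u$ prefers $b,b'$ and $v$ prefers $c$, by a squared-distance gap $\Theta(\tau^\theta)\gg\tau$. One more step leads to row 6, up to $o(1)$. Rows 4 and 5 thus take $\lfloor N\rfloor+1$ steps in total. In each of them $\gamma$ is at most a constant times the diameter, so these values of $\gamma$ sum to $o(1)$.

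*Rows 6–10.* In row 6, $c$ is at squared distance $9$ from $\mathsf S$. That switch turns on, and $c$ moves to $(2+10)/3=4$. The waiting tick turns on in the following step.

For $A$, the three steps of row 7 are therefore in stages $3,4,5$. In the last of them $\mathsf S_A$ is off, so $c$ returns to $v$ and $A$ enters row 8. That same step is row 3 for $B$, which has spent $\lfloor N_A\rfloor+5$ steps in row 2.

Station $B$ repeats rows 3–7 with the stages shifted by four. Its last step in row 7 is in stage $9$, and is step number $\lfloor N_B\rfloor+5$ of row 8 for $A$. In this step both switches $\mathsf S$ are off and both switches $\mathsf R$ are on, so each $c$ moves to $(2+40)/3=14$. In stage $10$ each pair owns $\{u,v\}$. Both stations then enter row 10, in stage $11$. The outliers stay with $q^+$, since $25>16$.

*The two waiting times.* Number the steps from $0$ at row 1. Row 9 begins at
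$$t_0=\lfloor N_A\rfloor+\lfloor N_B\rfloor+12=o(1/\tau).$$
By Lemma 1(c), each step of rows 2–8 preserves the direction $\mathbf e+E_\tau$ of $b'-b$, and adds $\log\Lambda-\gamma/\tau+O(1)$ to $\log\|b'-b\|$. In rows 2 and 8 the error in $\gamma$ is $E_\tau$ per step. Let $Y'$ denote the station other than $Y$. Summing the last column of Table 2 over rows 1–8 gives
$$\sum\gamma=g_Y\bigl(\lfloor N_{Y'}\rfloor+\kappa_Y+o(1)\bigr),$$
where $\kappa_Y$ depends only on $X$ and tends to $7+(16+36)/16=41/4$ as $X\to X^\star$.

At time $t_0$ we thus have
$$\log\|b'_Y-b_Y\|=t_0\log\Lambda_Y-\frac1\tau\sum\gamma+O(t_0+\log\Lambda_Y),$$
and the last term is $o(1/\tau)$. From $t_0$ on, Lemma 2 applies for the $O(\tau^{-2})$ steps until one pair exceeds distance $\tau^{3/2}$. Since $g_Y/\tau=N_Y\log\Lambda_Y$, up to that time
$$\|b'_Y-b_Y\|=\Lambda_Y^{\,t-t_Y},\qquad t_Y=N_Y\bigl(\lfloor N_{Y'}\rfloor+\kappa_Y+o(1)\bigr).$$
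The products $N_AN_B$ cancel in $t_A-t_B$, and $N_A/N_B\to g_A/g_B$. Therefore
$$\frac{t_A-t_B}{N_B}=\frac{g_A}{g_B}(\kappa_A-\theta_B)-(\kappa_B-\theta_A)+o(1).$$
For $X$ near $X^\star$ and small $\tau$, this is within $\delta/2$ of $\theta_A-\theta_B$. The station with the smaller $\theta$ is first. The other pair is then at distance $O(\Lambda^{-\delta N_B/2})=E_\tau$. ∎

**Proof of Lemma 8.** Let $Y$ be the winning station, and write $p=p_Y$, $f=f_Y$ and $Z=Z_Y$. Put $\mathcal F=\{p_C\}$ if $Y=A$, and $\mathcal F=\{p_A,p_C\}$ if $Y=B$. Call the observations outside $\mathcal F\cup\{p\}$ *near*. Let $q$ be the position of $q^+$ in row 10.

*The pair separates.* When $\|b'-b\|$ first exceeds $\tau^{3/2}$, it is $O(\tau^{1/2})$ and has direction $\mathbf e+o(1)$. Both centroids are within $o(1)$ of $m=(u+v)/2$. The responsibilities of $b$ for $u$ and of $b'$ for $v$ therefore exceed $\frac12$ by $\Omega(\tau^{1/2})$. The centroids move to $m-\rho\mathbf e+E_\tau$ and $m+\rho'\mathbf e+E_\tau$, where
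$$\Omega(\tau^{1/2})\le\rho,\rho'\le\sqrt g/2.$$

In the next step, $u$ prefers $b$ and $v$ prefers $b'$ by at least $(\rho+\rho')\sqrt g/2-E_\tau\gg\tau$. The outlier $p$ is divided between $b'$ and $q^+$ in some proportion, and all other assignments are unchanged. Up to $o(1)$, the result is
$$b=u,\qquad b'=v+\lambda(p-v),\qquad q^+=q-\lambda'(p-q),\qquad\lambda,\lambda'\in[0,\tfrac12].$$

For the rest of the proof we compute with $X^\star$. Every comparison has slack uniformly in the parameters, so it survives small perturbations. The notation $O(1)$ now means bounded independently of $Z$ and $Z_A$. If $Y=B$, the points $p_A$ and $p_C$ stay together throughout. No centroid then has an $f_A$-component, and that coordinate cancels from all comparisons.

*The outlier is captured.* First take $\lambda=\lambda'=0$. Then $p$ goes to $b'$, since $9<16$, and $\mathcal F$ goes to $q^+$. Each of the other eleven centroids receives near observations, with the losing pair sharing its two equally. The gaps in these assignments do not depend on $Z$. The same statements hold for all $\lambda,\lambda'\in[0,\frac12]$, for three reasons.

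- The displacements bring $b'$ closer to $p$ and take $q^+$ farther from it.
- For $x\in\mathcal F$ we have $\langle x,f\rangle\le-Z/2$. For large $Z$ this gives $\langle x-v,p-v\rangle<0$ and $\langle x-q,p-q\rangle\le-\frac13\|p-q\|^2$. So $b'$ gets no closer to $x$, and $q^+$ gets no farther.
- For a near observation $x$, the squared distance to $b'$ decreases by at most $\langle x-v,p-v\rangle^2/\|p-v\|^2=O(Z^{-2})$. The same bound holds for $q^+$. So the other centroids lose no observations.

The mean $\bar p$ of $\mathcal F$ is $-Zf+O(1)$ or $-\frac12Zf+O(1)$. After this step,
$$b'=\alpha Zf+O(1),\qquad q^+=\alpha'\bar p+O(1),\qquad\text{all other centroids are }O(1),\tag{6}$$
with $\alpha,\alpha'\in[1/n,1]$.

*The outcome is permanent.* For large $Z$, at any configuration (6), $b'$ owns $\{p\}$ and $q^+$ owns $\mathcal F$, with gaps $\Omega(Z^2)$. At every other centroid, near observations have score $O(1)$ and the rest have score $\Omega(Z^2)$. By (1), those centroids move to within $E_\tau$ of the convex hull of the near observations. Hence (6) holds at all later times, with $b'=p+E_\tau$ and $q^+=\bar p+E_\tau$.

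If $Y=A$, both $p_A$ and $p_C$ have centroids of their own, so $J=O(1)$. If $Y=B$, every centroid has a negligible $f_A$-coordinate, whereas those of $p_A$ and $p_C$ are $\pm Z_A$. ∎

**Proof of Lemma 9.** Fix a nonzero $(m_1,\dots,m_r)\in\mathbb Z^r$, and put $\varphi(\sigma)=\sum_lm_lN_l$ and $L=\log(1/\tau)$. Then $\varphi=e^LQ(L)$, where
$$Q(L)=\sum_l\frac{m_lg_l}{L+\log(g_l/2)}.$$
The poles are distinct, so $Q$ is a nonzero rational function. Hence so are $P=Q+Q'$ and $3P+2P'$. Differentiation gives
$$\varphi'(\sigma)=-\sigma^{-3}P(L),\qquad\varphi''(\sigma)=\sigma^{-4}(3P+2P')(L).$$
Near $0$, the derivative $\varphi'$ is therefore monotone, with $|\varphi'|\ge\sigma^{-2}$. Integration by parts yields $\frac1s\int_0^se^{2\pi i\varphi}\,d\sigma=O(s)$. Weyl's criterion completes the proof. ∎

**Proof of Theorem 4.** Put $\delta=\varepsilon/3$. Let $\mathcal U$ consist of the datasets with $g_A\ne g_B$ in a sufficiently small ball around $X^\star$.

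(a) After the initialization step, Lloyd's algorithm takes steps in stages $0,1,2$, leaving the centroids of empty clusters in place. Station $B$ stays at $(-2,2,10,20)$. Station $A$ stays there for one step and then moves to $(-14,2,10,20)$ and $(-20,0,10,20)$. Switch $\mathsf S_A$ remains off because $25>16$, so this is a fixed point. Every nearest centroid along the way is unique. No centroid has an $f_A$-component at $X^\star$, so $J_{\mathrm L}=2Z_A^2+O(1)$, with the last term bounded independently of $Z_A$.

(b) By Lemma 9, the $\delta$-regular temperatures with $\theta_A<\theta_B$ have density $\frac12(1-3\delta)^2\ge\frac12-\varepsilon$. So do those with $\theta_B<\theta_A$. By Lemma 8, for small $\sigma$ the distortion is bounded independently of $Z_A$ on the first set, and is at least $2(Z_A-1)^2$ on the second. It remains to take $Z_A$ large, before choosing the ball. ∎

**Proof of Corollary 5.** Choose $r$ with $2^{-r}\le\varepsilon/2$, and put $\delta=\varepsilon/(12r)$. Take $m$ distant translates of $X^\star$ and $k=13m$. Call a copy *good* if k-means++ selects in it exactly its thirteen initial centroids from Section 5.2.

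As the distances between the copies grow, the first $m$ selections fall in distinct copies with probability tending to one. They also become independent and uniform within the copies. Generate the later selections by giving each observation an exponential clock, with rate equal to its squared distance from the selected set. The copies then evolve as independent realizations of one finite Markov chain. This chain eventually selects all distinct points of $X^\star$, of which there are more than $13$.

Choose times $0<t_1<t_2$ at which the expected number of selected points in a copy is respectively below and above $13$. With positive probability, a copy has exactly the thirteen required points selected throughout $[t_1,t_2]$. By the law of large numbers, with probability tending to one as $m\to\infty$, the $k$-th selection occurs in this interval and at least $r$ copies are good. Fix $m$ and the distances so that this number of good copies has probability greater than $1-\varepsilon$. By continuity, the same holds for nearby datasets. Restrict to those whose $2m$ values of $g$ are distinct.

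When every copy contains a centroid, (1) shows that each centroid stays within $E_\tau$ of the convex hull of its own copy. Observations in other copies have scores as large as we wish, so they only enter the terms $E_\tau$. Lemmas 7 and 8 therefore apply to each good copy.

Fix $r$ good copies. By Lemma 9, the temperatures that fail to be $\delta$-regular in one of them have density at most $6r\delta$. The remaining temperatures fall into $2^r$ classes according to the winners, each of density at most $2^{-r}$. Take outputs from two different classes, at small temperatures. In some copy, one has a centroid within $1$ of $p_A$, while the other has none closer than $Z_A-1$. A fixed $\nu$ can therefore be within distance $1$ of outputs from at most one class. The upper density in question is at most $2^{-r}+6r\delta\le\varepsilon$. ∎

### A.3 Proof for Section 6

**Proof of Proposition 10.** Lloyd's path contains finitely many configurations, so its margins have a positive minimum $\Delta$. If $4\sigma^2\le\Delta$, the Entmax responsibilities are hard at each of them. Both iterations leave centroids without mass in place, so their iterates agree.

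For distinct nonempty index sets $S,S'$ and any $i$,
$$\|x_i-\bar x_S\|^2-\|x_i-\bar x_{S'}\|^2=\langle\bar x_{S'}-\bar x_S,\ 2x_i-\bar x_S-\bar x_{S'}\rangle.$$
Neither factor vanishes identically, so this is a nonzero polynomial in the data. For almost every dataset, none of these finitely many polynomials vanishes.

It remains to check that the centroids are always means of distinct nonempty index sets. This holds initially. If it holds before a step, the margin is positive and the new clusters are disjoint. A new cluster $S$ also differs from the index set of any centroid left in place. Otherwise that centroid would equal $\bar x_S$ while every point of $S$ is strictly closer to one other centroid. This is impossible, since the mean minimizes the sum of squared distances to $S$. ∎
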